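# On the singular value bounds of Beckermann and Townsend: a proof by counting linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $A$ and $B$ are normal matrices with spectra in $E$ and $F$, and that $AX-XB$ has rank at most $\nu$. Beckermann and Townsend proved that $\sigma_{j+\nu k}(X)\le Z_k(E,F)\,\sigma_j(X)$, where $Z_k(E,F)$ is a Zolotarev number. We prove this inequality with a single test vector, which exists because $n-1$ homogeneous linear equations in $n$ unknowns have a nonzero solution. The proof needs no low rank approximant and no auxiliary singular value inequality. The same count, combined with Zolotarev's classical rational function, recovers their explicit bound for real positive semidefinite Hankel matrices without the moment problem or Gauss quadrature.

## 1. Introduction

Many structured matrices are close to matrices of low rank, and a Sylvester equation is often the reason. Let $X\in\mathbb C^{m\times n}$, with $m\ge n$, have singular values $\sigma_1(X)\ge\dots\ge\sigma_n(X)$. Suppose that, for square matrices $A$ and $B$,

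$$
AX-XB=MN^*,\qquad M\in\mathbb C^{m\times\nu},\quad N\in\mathbb C^{n\times\nu}. \tag{1.1}
$$

The main theorem of Beckermann and Townsend [4, Theorem 2.1] states that if $A$ and $B$ are normal, with spectra $\sigma(A)\subseteq E$ and $\sigma(B)\subseteq F$, then

$$
\sigma_{j+\nu k}(X)\le Z_k(E,F)\,\sigma_j(X),\qquad j\ge1,\quad k\ge 0,\quad j+\nu k\le n. \tag{1.2}
$$

The Zolotarev number in this bound is

$$
Z_k(E,F)=\inf_r\ \Big(\sup_E|r|\Big)\Big(\sup_F|1/r|\Big), \tag{1.3}
$$

where $r$ runs over the rational functions of degree at most $k$ for which both suprema are finite.

The earlier proofs known to us share one plan. They first show that $X-r(A)Xr(B)^{-1}$ has rank at most $\nu k$. In [4] this is done by expanding $p(A)Xq(B)-q(A)Xp(B)$, where $r=p/q$, and regrouping the terms; see also [5, Section 4] and [6, Lemma 3.4]. The alternative, noted in [4] and written out in [11, Section 2], is to iterate the error identity of the alternating direction implicit (ADI) method. Either way, one obtains an approximant that settles the case $j=1$. For general $j$ one adds a transformed best approximant of $X$ and applies the Eckart–Young theorem, or quotes the singular value inequalities for sums and products.

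Our proof omits both stages. We impose $\nu k$ linear conditions on a vector so that the right-hand side of (1.1) never appears. The bound then follows from one chain of inequalities between vector norms. The only tools are the spectral theorem and the singular value decomposition.

The principal application in [4] is that a real positive semidefinite $n\times n$ Hankel matrix can be approximated to relative accuracy $\epsilon$ with rank $\mathcal O(\log n\log(1/\epsilon))$. We also shorten the route to this result and keep its constants. Table 1 compares the arguments.

| Result | Ingredients in [4] | Ingredients here |
|---|---|---|
| Inequality (1.2) | Rank identity, two approximants, Eckart–Young theorem | One test vector (Section 2) |
| Upper bound on $Z_k$ for two intervals | Solution of the sign approximation problem, modular transformations, theta product | Conformal maps of two rectangles (Section 3) |
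| Hankel bound | Moment problem, Gauss quadrature, Krylov displacement equation, symmetries of the extremal function, interlacing, a limit for singular matrices | One test polynomial (Section 5) |

*Table 1. The ingredients of the two sets of proofs. Both use the classical estimate (3.1).*

Section 2 contains the whole proof of (1.2) and is independent of what follows. Section 3 constructs the rational function needed for explicit constants. Section 4 treats Pick, Cauchy, and Löwner matrices, and Section 5 treats Hankel, Krylov, and Vandermonde matrices. Throughout, $\|\cdot\|$ denotes the Euclidean or spectral norm.

## 2. Singular values, displacement structure, and one test vector

We choose a vector by counting orthogonality conditions, as in the textbook proofs of the Courant–Fischer and Weyl theorems [7, Chapter 4].

**Theorem 2.1** (Beckermann and Townsend). *Let $X\in\mathbb C^{m\times n}$, $m\ge n$, satisfy (1.1), where $A$ and $B$ are normal, $\sigma(A)\subseteq E$, and $\sigma(B)\subseteq F$. Then, for $j\ge1$ and $k\ge0$ with $j+\nu k\le n$,*

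$$
\sigma_{j+\nu k}(X)\le Z_k(E,F)\,\sigma_j(X).
$$

*Proof.* Take any $r=p/q$ admitted in (1.3), in lowest terms, and put $\alpha=\sup_E|r|$ and $\beta=\sup_F|1/r|$. Then $|p|\le\alpha|q|$ on $\sigma(A)$ and $|q|\le\beta|p|$ on $\sigma(B)$. Hence $p(B)$ is invertible and, by normality,

$$
\|p(A)y\|\le\alpha\|q(A)y\|,\qquad \|q(B)v\|\le\beta\|p(B)v\|\qquad\text{for all }y,v. \tag{2.1}
$$

Let $t=j+\nu k$, and let $v_1,\dots,v_n$ be orthonormal right singular vectors of $X$ for $\sigma_1(X),\dots,\sigma_n(X)$. The conditions

$$
N^*B^sv=0\quad(0\le s<k),\qquad q(B)v\perp v_1,\dots,v_{j-1},\qquad p(B)v\perp v_{t+1},\dots,v_n
$$

are $\nu k+(j-1)+(n-t)=n-1$ homogeneous linear equations, so they have a solution $v\neq0$ in $\mathbb C^n$.

By (1.1), the first condition gives $XB^{s+1}v=AXB^sv$ for $s<k$. Thus $Xf(B)v=f(A)Xv$ for every polynomial $f$ of degree at most $k$. With the orthogonality conditions and (2.1), this gives

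$$
\begin{aligned}
\sigma_t(X)\|p(B)v\|&\le\|Xp(B)v\|=\|p(A)Xv\|\\
&\le\alpha\|q(A)Xv\|=\alpha\|Xq(B)v\|\\
&\le\alpha\,\sigma_j(X)\|q(B)v\|\le\alpha\beta\,\sigma_j(X)\|p(B)v\|.
\end{aligned}
$$

Divide by $\|p(B)v\|\ne0$ and take the infimum over $r$. $\square$

The matrix $p(A)Xq(B)-q(A)Xp(B)$ studied in [4] annihilates every vector that satisfies the first condition. This is the link between the two arguments, although we never have to form that matrix. The ADI argument remains the appropriate one when an approximant is to be computed.

The extension to nonnormal coefficients in [4, Corollary 2.2] follows as well. A set $E\supseteq\sigma(A)$ is called *$\kappa$-spectral* for $A$ if $\|f(A)\|\le\kappa\sup_E|f|$ for all rational $f$ bounded on $E$.

**Corollary 2.2.** *In Theorem 2.1, replace normality by the assumption that $E$ is $\kappa_A$-spectral for $A$ and $F$ is $\kappa_B$-spectral for $B$. Then*

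$$
\sigma_{j+\nu k}(X)\le\kappa_A\kappa_B\,Z_k(E,F)\,\sigma_j(X).
$$

*Proof.* Since $p(A)=r(A)q(A)$ and $q(B)=(1/r)(B)\,p(B)$, the inequalities (2.1) hold with constants $\kappa_A\alpha$ and $\kappa_B\beta$. Normality was used nowhere else. $\square$

## 3. Zolotarev's rational function

For explicit constants we need one good rational function, and we do not need to know that it is optimal. The function below is Zolotarev's [12], and its description by elliptic functions is classical [2, Sections 50–51]. We include a construction because it gives the constant $4$ of [4] without an infinite product formula.

For $0<\lambda<1$, put

$$
f_\lambda(w)=\int_0^w\frac{d\tau}{\sqrt{(1-\tau^2)(1-\lambda^2\tau^2)}},\qquad K(\lambda)=f_\lambda(1),\qquad K'(\lambda)=K\big(\sqrt{1-\lambda^2}\big).
$$

We use two standard facts.

First, the Schwarz–Christoffel map $f_\lambda$ takes the upper half-plane conformally onto the rectangle $(-K,K)\times(0,K')$, and the first quadrant onto the right half of that rectangle. It extends to a homeomorphism of the closures in the Riemann sphere. It sends $0,\ \pm1,\ \pm1/\lambda,\ \infty$ to $0,\ \pm K,\ \pm K+iK',\ iK'$, respectively [1, Chapter 6].

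Second, the Grötzsch function $\mu(\lambda)=\pi K'(\lambda)/(2K(\lambda))$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$, and by [9, (19.9.5)],

$$
\mu(\lambda)\le\log(4/\lambda). \tag{3.1}
$$

We write $[-\infty,0]$ for the closed negative axis together with the point at infinity.

**Theorem 3.1.** *Let $\gamma>1$ and $k\ge1$. There is a rational function $r$ of degree $k$ with $|r|\le\delta$ on $[-\infty,0]$ and $|r|\ge1$ on $[1,\gamma]$, where*

$$
\delta\le4\exp\left(-\frac{\pi^2k}{2\mu(\gamma^{-1/2})}\right)\le4\exp\left(-\frac{\pi^2k}{\log(16\gamma)}\right).
$$

*Proof.* Put $\lambda=\gamma^{-1/2}$ and $h=kK(\lambda)/K'(\lambda)=\pi k/(2\mu(\lambda))$. Define $\delta\in(0,1)$ by $\mu(\delta)=\pi h$. Applying (3.1) to $\delta$ and then to $\lambda$ gives the two stated bounds.

The function

$$
\varphi(x)=k\big(1+if_\lambda(\sqrt x)/K'(\lambda)\big)
$$

maps the upper half-plane conformally onto $R=(0,k)\times(0,h)$. It takes $[-\infty,0]$ to the bottom side and $[1,\gamma]$ to the top side.

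Cut $R$ into $k$ cells of width one. Since $K'(\delta)=2hK(\delta)$, the function

$$
\psi(u)=\delta\, f_\delta^{-1}\big((2u-1)K(\delta)\big)
$$

maps the first cell conformally onto the upper half-plane. It satisfies $|\psi|\le\delta$ on the bottom side and $|\psi|\ge1$ on the top side, and it is real and finite on the vertical sides. Extend $\psi$ to $R$ by successive Schwarz reflections in the vertical sides. The two bounds persist, and the cells are mapped conformally onto the upper and lower half-planes in turn.

Now $r=\psi\circ\varphi$ is analytic in the upper half-plane. As a map to the sphere it is continuous up to the extended real line, where its values lie in $\mathbb R\cup\{\infty\}$ and obey the required bounds. One more reflection makes $r$ meromorphic on the sphere, and hence rational.

To find its degree, count the solutions of $r=i$. Each odd-numbered cell supplies one simple solution in the upper half-plane. Each even-numbered cell supplies one simple solution of $r=-i$ there, whose conjugate solves $r=i$. There are no others, so the degree is $k$. $\square$

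## 4. Bounds for Pick, Cauchy, and Löwner matrices

For these three classes, $A$ and $B$ are real diagonal matrices, and one statement covers them all.

**Corollary 4.1.** *Let $X$ satisfy (1.1), where $A$ and $B$ are Hermitian with spectra in disjoint intervals $[a,b]$ and $[c,d]$, with $a<b$ and $c<d$. Then, for $j,k\ge1$ with $j+\nu k\le n$,*

$$
\sigma_{j+\nu k}(X)\le4\exp\left(-\frac{\pi^2k}{2\mu(\gamma^{-1/2})}\right)\sigma_j(X),\qquad\gamma=\frac{(c-a)(d-b)}{(c-b)(d-a)}.
$$

*Proof.* We have $\gamma-1=(b-a)(d-c)/((c-b)(d-a))>0$. The Möbius map

$$
T(z)=\frac{(c-a)(z-b)}{(c-b)(z-a)}
$$

takes $[a,b]$ to $[-\infty,0]$ and $[c,d]$ to $[1,\gamma]$. With $r$ from Theorem 3.1, the function $r\circ T$ shows that $Z_k([a,b],[c,d])\le\delta$. Apply Theorem 2.1. $\square$

Take $A=\operatorname{diag}(x_s)$ and $B=\operatorname{diag}(y_t)$, with $x_s\in[a,b]$ and $y_t\in[c,d]$. A Cauchy matrix, with entries $f_sg_t/(x_s-y_t)$, satisfies (1.1) with $\nu=1$. A Löwner matrix, with entries $(f_s-g_t)/(x_s-y_t)$, satisfies it with $\nu=2$.

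A Pick matrix has entries $(f_s+f_t)/(x_s+x_t)$, where $a>0$. It is a Löwner matrix with $[c,d]=[-b,-a]$, so that $\gamma^{-1/2}=2\sqrt{ab}/(a+b)$. Gauss' transformation $2\mu(2\sqrt\lambda/(1+\lambda))=\mu(\lambda)$ [2] then rewrites the factor as $4\exp(-\pi^2k/\mu(a/b))$. These are the three bounds of [4, Section 4].

## 5. Bounds for Hankel, Krylov, and Vandermonde matrices

In [4], Hankel matrices are reduced to Krylov matrices by a factorization. We apply the count of Section 2 to the Hankel matrix itself, and the Krylov case then follows by taking square roots. Throughout this section,

$$
n\ge2,\qquad n'=2\lfloor n/2\rfloor,\qquad \eta=n-n'\in\{0,1\},\qquad \ell=\tan\frac{\pi}{2n'}.
$$

### 5.1. Real positive semidefinite Hankel matrices

Let $H=(h_{s+t})_{s,t=0}^{n-1}$ be real and positive semidefinite. We identify a polynomial of degree less than $n$ with its coefficient vector in $\mathbb C^n$. Two comparisons hold.

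**(a)** *If $f$ and $g$ have degree less than $n$ and $|f|\le|g|$ on $\mathbb R$, then $f^*Hf\le g^*Hg$.*

To see this, let $L$ be the linear functional with $L(x^s)=h_s$. Then $f^*Hf=L(|f|^2)$, where $|f|^2$ is regarded as a polynomial in a real variable. The polynomial $|g|^2-|f|^2$ is nonnegative on $\mathbb R$. Pairing its roots shows that it equals $|w|^2$ for a polynomial $w$ of degree less than $n$. Hence $g^*Hg-f^*Hf=w^*Hw\ge0$.

**(b)** *If $f$ and $g$ have degree less than $n'$ and $|f|\le|g|$ at the roots of $\zeta^{n'}=-1$, then $\|f\|\le\|g\|$.*

This follows from the discrete Parseval identity $n'\|f\|^2=\sum_\zeta|f(\zeta)|^2$.

Comparing polynomials on the line and on the circle is an established way to estimate the extreme eigenvalues of Hankel matrices [3, 10]. The roots of $-1$ and the Cayley transform used below come from [4, Section 5]. Squaring the Cayley transform is a device also used in [6, Theorem 2.2].

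**Theorem 5.1.** *Let $H$ be a real positive semidefinite $n\times n$ Hankel matrix. For $j,k\ge1$ with $j+2k\le n'$,*

$$
\sigma_{j+2k+\eta}(H)\le16\exp\left(-\frac{\pi^2k}{\mu(\ell^2)}\right)\sigma_j(H)\le16\exp\left(-\frac{\pi^2k}{2\log(4n'/\pi)}\right)\sigma_j(H).
$$

*Proof.* The hypotheses force $n'\ge4$, so $0<\ell<1$. Take $r$ and $\delta$ from Theorem 3.1 with $\gamma=\ell^{-4}$, and put

$$
T(z)=-\frac1{\ell^2}\left(\frac{z-1}{z+1}\right)^2.
$$

Then $T(\mathbb R)\subseteq[-\infty,0]$ and $T(e^{i\theta})=\ell^{-2}\tan^2(\theta/2)$. As $n'$ is even, the roots of $\zeta^{n'}=-1$ have arguments satisfying $\pi/n'\le|\theta|\le\pi-\pi/n'$, so $T$ maps them into $[1,\gamma]$. Write $r\circ T=p/q$ in lowest terms. The polynomials $p$ and $q$ are nonzero and have degree at most $2k$, and

$$
|p|\le\delta|q|\ \text{ on }\mathbb R,\qquad |q|\le|p|\ \text{ at the roots of }\zeta^{n'}=-1.
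$$

Let $t=j+2k+\eta$, and let $v_1,\dots,v_n$ be orthonormal eigenvectors of $H$ for $\sigma_1(H),\dots,\sigma_n(H)$. The conditions

$$
qu\perp v_1,\dots,v_{j-1},\qquad pu\perp v_{t+1},\dots,v_n
$$

are $(j-1)+(n-t)=n'-2k-1$ homogeneous linear equations. They are therefore satisfied by a polynomial $u\ne0$ of degree less than $n'-2k$. Both $pu$ and $qu$ have degree less than $n'$, so (a) and (b) give

$$
\sigma_t(H)\|pu\|^2\le(pu)^*H(pu)\le\delta^2(qu)^*H(qu)\le\delta^2\sigma_j(H)\|qu\|^2\le\delta^2\sigma_j(H)\|pu\|^2.
$$

Dividing by $\|pu\|^2$ and using the bound on $\delta$ proves the first inequality. For the second, (3.1) and $\ell\ge\pi/(2n')$ give $\mu(\ell^2)\le2\log(2/\ell)\le2\log(4n'/\pi)$. $\square$

The Hankel bounds stated in [4, Section 5.2] are now immediate.

**Corollary 5.2.** *Let $H$ be a real positive semidefinite $n\times n$ Hankel matrix, $n\ge2$. For $j\ge1$ and $k\ge0$ with $j+2k\le n$,*

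$$
\sigma_{j+2k}(H)\le16\left[\exp\left(\frac{\pi^2}{4\log(8\lfloor n/2\rfloor/\pi)}\right)\right]^{-2k+2}\sigma_j(H).
$$

*Moreover, for $0<\epsilon<1$, the number of singular values of $H$ that exceed $\epsilon\|H\|$ is at most*

$$
2\left\lceil\frac{2\log(8\lfloor n/2\rfloor/\pi)\log(16/\epsilon)}{\pi^2}\right\rceil+\eta.
$$

*Proof.* The first claim is trivial for $k\le1$. For $k\ge2$, use Theorem 5.1 with $k-1$ in place of $k$, noting that $j+2(k-1)+\eta\le j+2k$.

For the second claim, let $k$ be the displayed ceiling. If $2k\ge n'$, then $2k+\eta\ge n$ and there is nothing to prove. Otherwise, Theorem 5.1 with $j=1$ gives $\sigma_{1+2k+\eta}(H)\le\epsilon\|H\|$. $\square$

### 5.2. Krylov and real Vandermonde matrices

Let $Y=[\,w\mid Aw\mid\cdots\mid A^{n-1}w\,]$, where $A\in\mathbb C^{m\times m}$ is Hermitian, $w\in\mathbb C^m$, and $m\ge n$. Real Vandermonde matrices arise when $A$ is diagonal and $w=(1,\dots,1)^T$.

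**Corollary 5.3.** *For such a matrix $Y$, and $j,k\ge1$ with $j+2k\le n'$,*

$$
\sigma_{j+2k+\eta}(Y)\le4\exp\left(-\frac{\pi^2k}{2\mu(\ell^2)}\right)\sigma_j(Y).
$$

*Proof.* The matrix $Y^*Y=(w^*A^{s+t}w)_{s,t=0}^{n-1}$ is real, positive semidefinite, and Hankel. Apply Theorem 5.1 and take square roots. $\square$

For even $n$ this is the Krylov bound of [4, Section 5.1]. For odd $n$ that bound follows on replacing $k$ by $k-1$. In the remaining cases, where $k\le\eta$, its factor is at least $4$ and it holds trivially.
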